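# The Delay Cost of Serving One User at a Time in Energy Harvesting Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much delay superposition coding can save in a $K$-user energy harvesting Gaussian broadcast channel. We assume an unlimited battery, energy arrivals known in advance, and all data present at the start. We show that serving the users one after another, strongest first and with optimized powers, multiplies the minimum *sum* delay by at most a constant $C_K<4$. This constant is the exact worst case over all noise levels, data amounts and energy profiles, and no time or frequency division policy improves on it. We have $C_2=4/3$, $C_3=25/16$, and $C_K\to4$. For *weighted* sums of delays, we find the exact worst case of time or frequency division at every given set of noise levels. It can be arbitrarily close to $K$.**

## I. Introduction

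We study a transmitter that harvests energy over time and uses it to empty the data queues of $K$ receivers. Offline scheduling for such transmitters was first developed for throughput and transmission completion time, in single-user channels [1] and broadcast channels [2], [3]. The total time that bits spend in the queue was later minimized for a single user in [4]. Delay minimization for broadcast channels under a power constraint appears in [5].

Reference [6], and its journal version [7], find the minimum sum delay policy of a two-user energy harvesting broadcast channel. They point out a difference from sum throughput. Sum throughput is maximized by serving only the strong user, so it needs no superposition coding. The sum delay policy, in contrast, has a mode in which both users are served at once. This raises a question that [6] does not take up: how much delay does that mode save?

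In this paper, we determine the largest possible saving for every number of users, in the model of [6]. Without superposition, it is optimal to serve each user in one block, in order of decreasing channel strength. The resulting sum delay is at most $C_K$ times the unrestricted minimum, for every energy profile, and $C_K$ cannot be lowered (Theorem 1). For two users, superposition therefore removes at most a quarter of the sum delay. For any number of users, it removes less than three quarters. The equal weighting of all bits is essential here. For weighted sum delays, the exact worst-case factor at noise variances $\sigma_1^2<\dots<\sigma_K^2$ is $1+\sum_{k\ge2}(\sigma_k-\sigma_{k-1})/(\sigma_k+\sigma_{k-1})$, whose supremum is $K$ (Theorem 2).

Finally, we relate our results to earlier comparisons of the two schemes. Reference [8] shows that time division is suboptimal at low power, and we use its second-order expansion method for the converse part of Theorem 2. Reference [9] compares two-user rates near the sum rate optimal point. Both compare rate regions, and neither treats delay or energy causality. Our division of the signal into layers follows the marginal utility method of [10]. The sequence $C_K$ is not itself new: it also arises as the best constant in Doob's $L^2$ maximal inequality for martingales of length $K$. Cox [11] determined that constant and its $K^{-2/3}$ rate of convergence to 4. We do not use this connection, and derive the properties we need directly.

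## II. System Model

Energy packets $E_0,\dots,E_{M-1}>0$ arrive at known times $0=t_0<\dots<t_{M-1}$ and are stored in an unlimited battery. Let $t_M=\infty$ and $A_m=E_0+\dots+E_{m-1}$. User $k$ has data $B_k>0$ waiting at time zero, and Gaussian noise of variance $\sigma_k^2$. We assume $0<\sigma_1<\dots<\sigma_K$ and set $\sigma_0=0$. Logarithms are natural.

For rates $r=(r_1,\dots,r_K)$, let $R_k=r_k+\dots+r_K$ and $R_{K+1}=0$. The minimum power that supports $r$, attained by superposition coding, is [12]
$$g(r)=\sum_{k=1}^K(\sigma_k^2-\sigma_{k-1}^2)(e^{2R_k}-1)=\sum_{k=1}^K\int_{R_{k+1}}^{R_k}2\sigma_k^2e^{2x}\,dx. \tag{1}$$

We compare three classes of policies.

- A *superposition* policy chooses measurable rates $r_k(t)\ge0$ and uses power $P(t)=g(r(t))$.
- An *orthogonal* policy gives user $k$ a fraction $\alpha_k(t)\geq 0$ of the time or bandwidth, with $\sum_k\alpha_k(t)\le1$, and a rate $\rho_k(t)\ge0$ within that fraction. Then $r_k=\alpha_k\rho_k$ and $P=\sum_k\alpha_k\sigma_k^2(e^{2\rho_k}-1)$.
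- A *sequential* policy is an orthogonal policy in which $\alpha_k$ is the indicator of $[\tau_{k-1},\tau_k)$, for some $0=\tau_0\le\dots\le\tau_K$. The transmitter may be silent during part of a block.

A policy is feasible if
$$\int_0^{t_m}P(t)\,dt\le A_m\quad\forall m,\qquad \int_0^\infty r_k(t)\,dt=B_k\quad\forall k. \tag{2}$$
We assume $A_M>2\sum_k\sigma_k^2B_k$. This is necessary for feasibility, since $e^{2x}-1>2x$ for $x>0$. It is also sufficient in all three classes, since all data can be sent slowly after $t_{M-1}$.

As in [6], the delay of user $k$ is $D_k=\int_0^\infty t\,r_k(t)\,dt$, and the sum delay is $D=\sum_kD_k$. We write $\mathcal E=\int_0^\infty P(t)\,dt$ for the energy used. Let $D^*$, $D^{\rm orth}$ and $D^{\rm seq}$ be the infima of $D$ over the feasible policies of the three classes. Since $g$ is convex and $g(0)=0$, we have $D^*\le D^{\rm orth}\le D^{\rm seq}$.

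## III. Minimum Sum Delay Without Superposition

We fix $\epsilon>0$ and minimize $D+\epsilon\mathcal E$ over orthogonal policies. The extra term keeps the price of energy positive. For multipliers $\nu_k\in\mathbb R$ and $\lambda_m\ge0$, define
$$\lambda(t)=\epsilon+\sum_{m:\,t_m>t}\lambda_m,\qquad \ell_k(\xi)=\nu_k-\sigma_k^2\xi .$$
Note that $\lambda(t)$ is non-increasing. The value of serving user $k$ alone at time $t$ is
$$p_k(t)=\max_{\rho\ge0}\left\{(\nu_k-t)\rho-\lambda(t)\sigma_k^2(e^{2\rho}-1)\right\}=\int_{2\lambda(t)}^\infty(\ell_k(\xi)-t)^+\frac{d\xi}{2\xi}, \tag{3}$$
where we substituted $\xi=2\lambda(t)e^{2\rho}$. The unique maximizer is
$$\rho_k(t)=\frac12\log\max\left\{1,\frac{\nu_k-t}{2\lambda(t)\sigma_k^2}\right\}. \tag{4}$$
With $p(t)=\max_kp_k(t)$, the dual function is
$$q=\sum_k\nu_kB_k-\sum_m\lambda_mA_m-\int_0^\infty p(t)\,dt. \tag{5}$$
Every orthogonal policy satisfies $\sum_k(\nu_k-t)r_k(t)-\lambda(t)P(t)\le p(t)$. If it delivers amounts $B_k'$, integration gives
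$$q\le D+\epsilon\mathcal E+\sum_k\nu_k(B_k-B'_k)+\sum_m\lambda_m\left(\int_0^{t_m}P\,dt-A_m\right). \tag{6}$$
Equality holds for the *greedy* policy, which at each time serves a user maximizing $p_k(t)$, at the rate (4).

**Lemma 1** *Let $t<t'$. If $p_j(t)=p(t)>0$ and $p_i(t')=p(t')>0$, then $i\ge j$.*

**Proof:** Assume $i<j$. Let the lines $\ell_i$ and $\ell_j$ cross at $(\xi^*,y^*)$. Then $\ell_j>\ell_i$ to the left of $\xi^*$, and $\ell_j<\ell_i$ to its right. Put $G(\xi,s)=(\ell_j(\xi)-s)^+-(\ell_i(\xi)-s)^+$. Since $p_j(t)\ge p_i(t)$ and $p_j(t)>0$, (3) forces $2\lambda(t)<\xi^*$. Hence $2\lambda(t')\le2\lambda(t)<\xi^*$.

If $t'\ge y^*$, then $G(\xi,t')\ge0$ for all $\xi$, with strict inequality wherever $\ell_i(\xi)>t'$. As $p_i(t')>0$, we get $p_j(t')>p_i(t')$.

If $t'<y^*$, then $G(\xi,t')=G(\xi,t)>0$ for $\xi<\xi^*$. For $\xi>\xi^*$, we have $G(\xi,t')\ge G(\xi,t)$, strictly wherever $t<\ell_i(\xi)<t'$. Thus $p_j(t')-p_i(t')>p_j(t)-p_i(t)\ge0$.

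Both cases contradict the choice of $i$. ■

By Lemma 1, the greedy policy can be taken to be sequential, and ties with $p(t)>0$ occur at no more than $K-1$ instants.

**Lemma 2** *For every $\epsilon>0$, there are multipliers whose greedy policy is feasible and satisfies $D+\epsilon\mathcal E=q$. Consequently, $D^{\rm seq}=D^{\rm orth}$.*

**Proof:** Take a small $\delta\in(0,E_0)$. For each choice of signs, a slow sequential policy starting after $t_{M-1}$ delivers $B_k'=B_k\pm\delta$ with energy below $A_M-\delta$. Using these $2^K$ policies in (6) gives
$$q\le\text{const}-\delta\Big(\sum_k|\nu_k|+\sum_m\lambda_m\Big).$$
Since $q$ is continuous, it attains its maximum.

Each $p_k(t)$ is continuously differentiable in the multipliers, with zero gradient when $p_k(t)=0$. By Lemma 1, $p(t)$ is therefore differentiable at the maximizer for all but finitely many $t$. Near the maximizer, the gradients of the $p_k(t)$ are uniformly bounded and vanish for large $t$. Dominated convergence gives
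$$\frac{\partial q}{\partial\nu_k}=B_k-\int_0^\infty r_k\,dt,\qquad \frac{\partial q}{\partial\lambda_m}=\int_0^{t_m}P\,dt-A_m,$$
evaluated on the greedy policy. The first-order conditions are thus (2) together with complementary slackness. Equality in (6) then gives $D+\epsilon\mathcal E=q$.

Finally, (6) yields $D^{\rm seq}\le q\le D^{\rm orth}+\epsilon A_M$, and we let $\epsilon\to0$. ■

## IV. Worst-Case Sum Delay Ratio

### A. The Constants $C_K$

**Lemma 3** *For each $K\ge1$, there is a unique $c\in(1/4,1]$ for which there exist $0=u_0<u_1<\dots<u_K=1$ with*
$$\left(u_{k-1}^2+c\right)\left((1-u_k)^2+c\right)=c,\qquad k=1,\dots,K. \tag{7}$$
*The numbers $C_K\triangleq1/c$ are strictly increasing, and $4-C_K\sim(16\pi/K)^{2/3}$ as $K\to\infty$.*

**Proof:** Let $\phi_c(u)=c/(u^2+c)-c$ and $f_c(u)=1-\sqrt{\phi_c(u)^+}$. The function $\phi_c(u)$ is strictly decreasing in $u\ge0$. It is also strictly decreasing in $c\geq1/4$, because $\partial\phi_c/\partial c=u^2/(u^2+c)^2-1<0$ for $c>1/4$.

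Let $u_k$ be the $k$th iterate of $f_c$ from $0$. For $c=1/4$, we have $f_c(1/2)=1/2$, so $u_K\le1/2$. For $c=1$, we have $u_K=1$. Choose the least $c\in[1/4,1]$ with $u_K=1$. If $\phi_c(u_{k-1})<0$ for some $k\le K$, a slightly smaller $c$ would also give $u_K=1$. Hence (7) holds.

Strict monotonicity of $\phi$ gives uniqueness. Since $\phi_c(1)<0$, the same perturbation shows that $c$ strictly decreases with $K$. With $\theta=c-1/4$ and $w(u)=(u-1/2)^2+\theta$, (7) rearranges to
$$u_k-u_{k-1}=\frac{w(u_{k-1})^2}{(u_{k-1}^2+c)(2-u_{k-1}-u_k)}>0. \tag{8}$$

For the asymptotics, note that the denominator in (8) is at most 2. Every step thus has length at least $\theta^2/2$, so $\theta\to0$. Fix a small $\eta>0$, and take $K$ large enough that $\theta<\eta^2$. At most $2/\eta^4$ steps start outside $I=[1/2-\eta,1/2+\eta]$.

A step starting in $I$ has length $O(w^2)=O(\eta^4)$. Its denominator is then $1/2+O(\eta)$, and $w$ changes along it by a factor $1+O(\eta)$. So the integral of $1/(2w^2)$ over such a step is $1+O(\eta)$. These steps cover $[1/2-\eta/2,1/2+\eta/2]$, because $f_c$ is monotone and $f_c(1/2-\eta)=1/2-\eta+O(\eta^4)$. Since $\int_{\mathbb R}du/(2w^2)=\pi/(4\theta^{3/2})$, we obtain
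$$K=(1+O(\eta))\frac{\pi}{4\theta^{3/2}}+O(\eta^{-4}).$$
Hence $K\theta^{3/2}\to\pi/4$, and the claim follows from $4-C_K\sim16\theta$. ■

For the rest of this section, $c$ and $u_k$ are as in Lemma 3, and $C=C_K=1/c$. By (7), for all real $z,z'$,
$$(z-u_{k-1}z')^2-(1-u_k)^2z^2-c(z^2-z'^2)=\frac{\left(u_{k-1}z-(u_{k-1}^2+c)z'\right)^2}{u_{k-1}^2+c}\ge0. \tag{9}$$

### B. Upper Bound

We view each $\xi$ in (3) as a signal *layer*, which becomes affordable once $2\lambda(t)<\xi$. Superposition can give every layer to its best user at the same time. A sequential policy must give all layers to one user. The next lemma chooses switching times that serve every layer well enough, wherever the drops of $\lambda(t)$ occur.

For $0\le a\le cy$, define
$$S_j(a,y)=u_jy+(1-Cu_j)^+a=u_j(y-Ca)+\max\{1,Cu_j\}\,a. \tag{10}$$
The first form shows that $S_j$ is non-decreasing in $a$ and $y$. The second shows that it is non-decreasing in $j$. In particular, $a=S_0(a,y)\le S_j(a,y)\le S_K(a,y)=y$.

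**Lemma 4** *Let $J\le K$, $0=a_0\le\dots\le a_J$ and $0=y_0\le\dots\le y_J$, with $a_j\le cy_j$ for all $j$. Let $s_j=S_j(a_j,y_j)$, and let $Y(t)=y_j$ for $t\in(s_{j-1},s_j]$. Then*
$$2\int_{a_J}^{s_J}(Y(t)-t)\,dt\ge c\,(y_J-Ca_J)^2. \tag{11}$$

**Proof:** We use induction on $J$. The case $J=0$ is trivial. For $J\ge1$, extend $Y$ by setting $Y(t)=y_J$ for all $t>s_{J-1}$. Then $Y$ is non-decreasing, and $Y(t)\ge t$ for $t\le y_J$. For $a\in[a_{J-1},cy_J]$, let
$$\Phi(a)=2\int_a^{S_J(a,y_J)}(Y(t)-t)\,dt-c(y_J-Ca)^2 .$$
We must show that $\Phi(a_J)\ge0$. Since $S_J(a,y_J)\ge s_{J-1}$,
$$\Phi(a)=2\int_a^{s_{J-1}}(Y(t)-t)\,dt-c(y_J-Ca)^2+(y_J-s_{J-1})^2-(y_J-S_J(a,y_J))^2, \tag{12}$$
where the integral is oriented. The first two terms together have derivative $2y_J-2Y(a)-2(C-1)a$, which is non-increasing. The last term is concave, because $S_J$ is affine in $a$. Thus $\Phi$ is concave, and it suffices to check the two endpoints.

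At $a=cy_J$, we have $\Phi(a)\ge0$ because $Y(t)\ge t$.

At $a=a_{J-1}$, put $z=y_J-Ca$ and $z'=y_{J-1}-Ca$, so that $0\le z'\le z$. With $d_j=C-\max\{1,Cu_j\}$, (10) gives
$$y_J-s_{J-1}=(z-u_{J-1}z')+d_{J-1}a,\qquad y_J-S_J(a,y_J)=(1-u_J)z+d_Ja .$$
Here $z-u_{J-1}z'\ge(1-u_J)z\ge0$ and $d_{J-1}\ge d_J\ge0$. Dropping the terms $d_{J-1}a$ and $d_Ja$ can therefore only decrease the difference of the two squares. By (12) and the induction hypothesis,
$$\Phi(a)\ge cz'^2-cz^2+(z-u_{J-1}z')^2-(1-u_J)^2z^2,$$
which is non-negative by (9). ■

We can now compare the Lagrangians of the two schemes, with the delay of the superposition policy multiplied by $C$.

**Lemma 5** *For all multipliers and every feasible superposition policy with finite delay,*
$$\int_0^\infty\Big[\sum_k(\nu_k-Ct)r_k(t)-\lambda(t)g(r(t))\Big]dt\le\int_0^\infty p(t)\,dt. \tag{13}$$

**Proof:** Let $y(\xi)=\max_k\ell_k(\xi)$. By (1), the bracket in (13) equals
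$$\sum_k\int_{R_{k+1}}^{R_k}\left(\ell_k(2\lambda(t)e^{2x})-Ct\right)dx\le\int_{2\lambda(t)}^\infty(y(\xi)-Ct)^+\frac{d\xi}{2\xi}.$$
The function $y$ is strictly decreasing. If $y(0)\le0$, there is nothing to prove. Otherwise, let $\xi_0>0$ be its zero. Define
$$\beta(\xi)=\inf\{t\ge0:2\lambda(t)<\xi\},\qquad a(\xi)=\min\{\beta(\xi),cy(\xi)\},$$
with $\inf\emptyset=\infty$. Both are non-increasing on $[0,\xi_0]$. Since $\lambda(t)$ is non-increasing, $2\lambda(t)<\xi$ holds for $t>\beta(\xi)$ and fails for $t<\beta(\xi)$. Exchanging the order of integration, the left side of (13) is at most
$$\int_0^{\xi_0}\frac c2\,\big(y(\xi)-Ca(\xi)\big)^2\,\frac{d\xi}{2\xi}. \tag{14}$$

The function $y$ has at most $K$ affine pieces. So there are $\xi_0>\xi_1>\dots>\xi_J=0$ with $J\le K$, and users $k_j$, such that $y=\ell_{k_j}$ on $[\xi_j,\xi_{j-1}]$. Set $s_j=S_j(a(\xi_j),y(\xi_j))$, and let $\kappa(t)=k_j$ for $t\in(s_{j-1},s_j]$. Since $p(t)\ge p_{\kappa(t)}(t)$, (3) gives
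$$\int_0^\infty p(t)\,dt\ge\int_0^{\xi_0}\left[\int_0^{s_J}\mathbf 1\{t>\beta(\xi)\}\big(\ell_{\kappa(t)}(\xi)-t\big)^+dt\right]\frac{d\xi}{2\xi}. \tag{15}$$

We compare the integrands of (14) and (15) at a fixed $\xi\in(\xi_j,\xi_{j-1})$. If $\beta(\xi)\ge cy(\xi)$, the integrand of (14) is zero. Otherwise, $a(\xi)=\beta(\xi)$. In that case, apply Lemma 4 to the pairs $(a(\xi_i),y(\xi_i))$, $0\le i<j$, followed by the pair $(a(\xi),y(\xi))$. The last switching time in that lemma is $s=S_j(a(\xi),y(\xi))\le s_j$.

On $(s_{i-1},s_i]$ with $1\le i<j$, we have $\ell_{\kappa(t)}(\xi)\ge\ell_{k_i}(\xi_i)=y(\xi_i)$, because $\xi\le\xi_i$. On $(s_{j-1},s]$, we have $\ell_{\kappa(t)}(\xi)=y(\xi)$. Thus $\ell_{\kappa(t)}(\xi)\ge Y(t)$ on $(0,s]$. By (11), the bracket in (15) is at least $\frac c2(y(\xi)-Ca(\xi))^2$, as required. ■

### C. Single Energy Arrival

We next build instances from the equality case of (9).

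**Lemma 6** *There are $K$-user instances with a single energy arrival for which $\liminf D^{\rm orth}/D^*\ge C_K$.*

**Proof:** Define
$$y_K=1,\quad y_{k-1}=\frac{u_{k-1}\,y_k}{u_{k-1}^2+c},\quad s_k=u_ky_k,\quad h_1=1,\quad h_{k+1}=\frac{u_k(1-u_k)}{c}\,h_k .$$
Since $c>1/4$, the sequences $y_k$ and $s_k$ increase strictly from $0$ to $1$, and $h_1>\dots>h_K>h_{K+1}=0$. From these definitions and (7),
$$u_{k-1}(y_k-s_{k-1})=cy_{k-1},\qquad y_k-s_{k-1}=\big((1-u_k)^2+c\big)y_k .$$
The first identity gives $h_{k+1}(y_{k+1}-s_k)=h_k(y_k-s_k)$ for $k<K$. Hence the highest of the lines $h_k(y_k-t)$ on $[s_{k-1},s_k]$ is the $k$th. The second identity gives
$$b_k\triangleq h_k(s_k-s_{k-1})=cy_k(h_k-h_{k+1}).$$
Let $W=\sum_kb_ky_k>0$. Equality holds in (9) at $(z,z')=(y_k,y_{k-1})$. Therefore, summing by parts,
$$\int_0^1\max_kh_k(y_k-t)\,dt=\frac c2\sum_kh_k(y_k^2-y_{k-1}^2)=\frac W2. \tag{16}$$

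For $L>0$, take $\sigma_k^2=e^{-2Lh_k}$, $B_k=Lb_k$, and a single arrival $E_0=K$. Consider the superposition policy with $r_k=L(h_k-h_{k+1})$ on $[0,cy_k]$, and $r_k=0$ afterwards. It delivers all the data by time 1. It has $R_k\le Lh_k$, so its power is at most $K$ by (1). It is thus feasible, and $D^*\le cLW/2$.

For orthogonal policies, we use (6) with $\nu_k=y_k$, $\epsilon=1$ and $\lambda_1=0$. For $t\ge y_k$, we have $p_k(t)=0$. For $t<y_k$, writing $\rho=Lh_k+x$ in (3) gives
$$p_k(t)\le Lh_k(y_k-t)+\sup_x\,(x^+-e^{2x})+\sigma_k^2\le Lh_k(y_k-t)+1 .$$
By (16), $q\ge LW-(LW/2+1)$. Hence $D^{\rm orth}\ge LW/2-K-1$, and we let $L\to\infty$. ■

**Theorem 1** *For every $K$-user instance of the model in Section II,*
$$D^*\le D^{\rm orth}=D^{\rm seq}\le C_KD^*<4D^* .$$
*For each $K$, the supremum of $D^{\rm orth}/D^*$ over all instances equals $C_K$, even with a single energy arrival.*

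**Proof:** Fix $\epsilon>0$ and take the multipliers of Lemma 2. Consider any feasible superposition policy, with finite sum delay $D$ and energy $\mathcal E$. By (5) and Lemma 5,
$$D^{\rm seq}\le q\le CD+\epsilon\mathcal E+\sum_m\lambda_m\left(\int_0^{t_m}g(r)\,dt-A_m\right)\le CD+\epsilon A_M .$$
Letting $\epsilon\to0$ and taking the infimum over policies gives the upper bound. The remaining claims are Lemmas 2, 3 and 6. ■

## V. The Delay Region

We now compare the delay vectors $(D_1,\dots,D_K)$ of the two schemes. Let
$$\gamma_k=\frac{\sigma_k-\sigma_{k-1}}{\sigma_k+\sigma_{k-1}},\qquad \Gamma=\sum_{k=1}^K\gamma_k ,$$
and note that $\gamma_1=1$.

**Theorem 2** *Fix the noise levels. For any data amounts and energy profile, if a feasible superposition policy has delays $(D_1,\dots,D_K)$, then a feasible orthogonal policy has delays $(\Gamma D_1,\dots,\Gamma D_K)$. The factor $\Gamma$ is the best possible: for the objective $\sum_k\sigma_kD_k$, the ratio of the two optimal values approaches $\Gamma$ along instances with a single energy arrival.*

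**Proof:** Let $\Delta_j=\sigma_j^2-\sigma_{j-1}^2$. For a rate vector $r$, define
$$\rho_k=\frac1{\sigma_k^2}\sum_{j\le k}\Delta_jR_j .$$
This is a convex combination of $R_1,\dots,R_k$. The function $\psi(\rho)=(e^{2\rho}-1)/\rho$, with $\psi(0)=2$, is convex on $[0,\infty)$. Therefore,
$$\sum_kr_k\sigma_k^2\psi(\rho_k)\le\sum_kr_k\sum_{j\le k}\Delta_j\psi(R_j)=\sum_j\Delta_jR_j\psi(R_j)=g(r). \tag{17}$$
If $r_k>0$, then $R_j>0$ for all $j\le k$. Since $\Delta_j\gamma_j=(\sigma_j-\sigma_{j-1})^2$, the Cauchy–Schwarz inequality gives
$$\sigma_k^2\le\Big(\sum_{j\le k}\Delta_jR_j\Big)\Big(\sum_{j\le k}\frac{\gamma_j}{R_j}\Big),$$
that is, $1/\rho_k\le\sum_{j\le k}\gamma_j/R_j$. Multiplying by $r_k$ and summing,
$$\sum_{k:\,r_k>0}\frac{r_k}{\rho_k}\le\Gamma. \tag{18}$$

Given a superposition policy, we construct an orthogonal one as follows. At time $\Gamma t$, each user with $r_k(t)>0$ gets the fraction $r_k(t)/(\Gamma\rho_k(t))$ and the rate $\rho_k(t)$. By (18), the fractions sum to at most one. User $k$ receives data at rate $r_k(t)/\Gamma$. By (17), the power is at most $g(r(t))/\Gamma$. The energy spent by time $\Gamma t$ is thus at most what the original policy spent by time $t$. As $\Gamma\ge1$, the new policy is feasible, and each delay is multiplied by $\Gamma$.

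For the converse, let $\delta>0$ be small. Consider the superposition policy on $[0,1]$ with
$$R_k(t)=\frac{\delta(1-t)}{\sigma_k+\sigma_{k-1}} .$$
Let $B_k$ be the data it delivers and $E_0$ the energy it uses. For any policy, put $v(t)=\sum_k\sigma_kr_k(t)$, so that the objective is $\int t\,v(t)\,dt$. The policy above has $v(t)=\delta\Gamma(1-t)$ and objective $\delta\Gamma/6$. Expanding (1) gives
$$E_0=2\sum_k\sigma_k^2B_k+\tfrac23\delta^2\Gamma+O(\delta^3).$$

Every orthogonal policy satisfies
$$P\ge2\sum_k\sigma_k^2r_k+2\sum_k\alpha_k\sigma_k^2\rho_k^2\ge2\sum_k\sigma_k^2r_k+2v^2 .$$
A feasible one therefore has $\int v\,dt=\delta\Gamma/2$ and $\int v^2dt\le\delta^2\Gamma/3+O(\delta^3)$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty t\,v\,dt\ge\Gamma\int_0^\infty v\,dt-\int_0^\Gamma(\Gamma-t)v\,dt\ge\frac{\delta\Gamma^2}{2}-\frac{\delta\Gamma^2}{3}-O(\delta^2)=\frac{\delta\Gamma^2}{6}-O(\delta^2).$$
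Letting $\delta\to0$ completes the proof. ■

As all ratios $\sigma_k/\sigma_{k-1}$ grow, $\Gamma\to K$. Hence no constant independent of $K$ holds over the whole delay region. On the other hand, $\gamma_k=\tanh\big(\frac12\log(\sigma_k/\sigma_{k-1})\big)$ for $k\geq2$, and $\tanh x\le x$. The two theorems together give
$$\frac{D^{\rm seq}}{D^*}\le\min\{C_K,\Gamma\},\qquad \Gamma\le1+\frac14\log\frac{\sigma_K^2}{\sigma_1^2}. \tag{19}$$

## VI. Numerical Results

Solving (7) gives the following worst-case ratios.

| $K$ | 2 | 3 | 4 | 5 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Sum delay, $C_K$ | $4/3$ | $25/16$ | $\frac23(\sqrt{13}-1)\simeq1.737$ | $\simeq1.877$ | $\simeq1.994$ | $4$ |
| Weighted delay, $\sup\Gamma$ | 2 | 3 | 4 | 5 | 6 | $\infty$ |

For two users, $c=3/4$ and $u_1=1/2$. The instance of Lemma 6 has $B_1=B_2=L/4$ and $\sigma_2^2/\sigma_1^2=e^{4L/3}$. The superposition policy sends at rates $2L/3$ and $L/3$ until times $3/8$ and $3/4$, respectively. Its sum delay is $9L/64$, whereas every orthogonal policy has sum delay at least $12L/64-3$.

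Approaching the worst case requires well separated users. For two users with $\sigma_2^2=2\sigma_1^2$, (19) limits the ratio to $\Gamma\simeq1.172$. For any number of users, a ratio near 4 requires $\sigma_K^2/\sigma_1^2$ to be at least about $e^{12}$, or 52 dB.

## VII. Conclusion

We determined the worst-case delay cost of giving up superposition coding in an energy harvesting Gaussian broadcast channel, with offline knowledge, an unlimited battery, and all data present at the start. For the sum delay, the exact factor is $4/3$ for two users and increases to 4 with the number of users. Multiple energy arrivals do not increase this worst case. For weighted delays, the exact factor is an explicit function of the noise levels and can approach the number of users. Finite batteries and data arriving during transmission are not covered by our proofs.
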